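# Certifying an Infinite Network from Finitely Many Subsystems: A Zero–One Law for Robust Safety

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data come from finitely many members of an infinite network, so they cannot exclude that a small fraction of the others behaves differently. We determine when safety can be certified nevertheless. The subsystems are Lipschitz maps on a box, drawn independently from an unknown population. They are coupled through unknown nonnegative weights with bounded row and column sums, and are subject to disturbances, arbitrary delays and restarts. For every nominal subsystem, exactly one of two alternatives holds. In the first, a finite linear program yields a storage function with a neutral supply. Then, under small disturbances, if a fraction $\varepsilon$ of the population deviates arbitrarily, each subsystem is ever unsafe with probability $O(\varepsilon)$, uniformly over all topologies. A risk level $\rho$ can be certified with confidence $1-\beta$ from order $\rho^{-1}\ln(1/\beta)$ subsystems, and this order is optimal. In the second, for every positive disturbance level there is a periodic topology on which arbitrarily rare outliers almost surely allow a positive fraction of the network to become unsafe. No test can then certify any risk below one. For monotone subsystems that start at their least state and have an upward-closed unsafe set, delays and restarts can be dropped. For scalar monotone gains with symmetric weights, the criterion is an equal-area rule.

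## 1 Introduction

Infinite networks model large interconnections whose size is not known in advance. Zaker, Nejati & Lavaei (2025) proposed to certify their safety from subsystem data, through storage functions and without knowledge of the topology. Their algorithm visits every subsystem. It becomes finite when the network is known to consist of finitely many classes of identical members.

That knowledge cannot come from data. However many subsystems are inspected, one in a million of the others may be different, and an infinite network then contains every finite pattern of outliers. The basic question is therefore which networks can be certified from finitely many of their members.

To see what is at stake, consider
$$
x_i(k+1)=\gamma_\theta\Big(\sum_j w_{ij}x_j(k)\Big),\qquad x_i(0)=0, \tag{1.1}
$$
where $(w_{ij})$ is symmetric and substochastic, and $\gamma_\theta$ rises linearly from $0$ at $\theta-0.1$ to $1$ at $\theta+0.1$ and is constant elsewhere. States $x_i\ge 1/2$ are unsafe. For every $\theta\in(0.1,0.9)$ the network is safe under small disturbances, and for every such $\theta$ the global small-gain condition fails. Yet finitely many subsystems suffice for certification when $\theta>1/2$, and no finite number suffices when $\theta\le1/2$ (Section 6).

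**Key contribution.** We answer the question for Lipschitz subsystems coupled through weighted sums, with a disturbance margin, unknown delays and restarts. Theorem 5.4 shows that a nominal subsystem can be certified from finitely many inspections if and only if it has a storage certificate with a neutral supply. Dissipativity is thus necessary, whatever method is used. The theorem rests on a zero–one law: with outliers of frequency $\varepsilon>0$, the worst-case risk of an individual subsystem is either $O(\varepsilon)$ for small disturbances, or equal to one for all positive disturbance levels. The $O(\varepsilon)$ bound holds at every subsystem and over an infinite horizon. It needs no bound on the degrees or the growth of the graph, although summing dissipation inequalities normally controls only averages over finite networks. We also give a test that is sound for every population and inspects an order-optimal number of subsystems.

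**Previous studies on infinite networks.** Small-gain theorems for infinite networks impose conditions on all subsystems and are sufficient in nature (Dashkovskiy & Pavlichkov 2020, Kawan et al. 2021). Neutral supplies go back to Willems (1972); see also Arcak, Meissen & Packard (2016). Jokić & Nakić (2019) derive them from additive Lyapunov functions of finite acyclic linear networks.

**Previous data-driven studies.** Aminzadeh et al. (2024) verify infinite networks with a known topology. Zaker et al. (2025) allow unknown nonlinear interconnection maps, a wider class than ours. Their conditions use the supply only through an upper bound, so nothing cancels between neighbors, and their specification excludes only that all subsystems are unsafe at once. Zaker, Mironchenko, Nejati & Lavaei (2026) stabilize infinite polynomial networks using data from each subsystem. Alavi, Zamani & Jafarpour (2026) treat finite interconnections of monotone subsystems with a known matrix. These works give neither a converse nor a guarantee for uninspected subsystems that may differ from the inspected ones.

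**Previous studies on contagion.** Morris (2000) and Oyama & Takahashi (2015) study when a finite seed can invade some network of players. Oyama & Takahashi (2020) characterize robustness in generic binary-action supermodular games by linear duality, which is the closest precedent we know for our converse. Equal-area thresholds are known from spatial coupling (Yedla et al. 2014, Kudekar, Richardson & Urbanke 2015). We also borrow the rare-seed argument of bootstrap percolation (van Enter 1987) and the idea of counting witnesses of failure (Toom 1980).

## 2 Problem Description

### 2.1 Notation

We write $\|\cdot\|$ for the maximum norm, $\operatorname{conv}$ for the convex hull, $\delta_f$ for the point mass at $f$, and $t^+=\max\{t,0\}$. Lipschitz constants refer to the maximum norm and are taken to be at least $1$. Vectors are ordered componentwise.

### 2.2 Infinite Networks

Fix $X=[0,1]^n$ and disjoint nonempty compact sets $X_0,X_a\subset X$ of initial and unsafe states. Fix a finite set $\mathcal E$ of link types with an involution $e\mapsto\bar e$. A link of type $e$ has type $\bar e$ when seen from its other end. The internal input set is $D=X^{\mathcal E}$.

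**Definition 2.1.** A *subsystem* is a Lipschitz map $f:X\times D\to X$. A *topology* on a finite or countable index set is a family of weights $w^e_{ij}\ge0$ with
$$
w^e_{ij}=w^{\bar e}_{ji},\qquad \sum_j w^e_{ij}\le1,
$$
in which each $i$ has finitely many neighbors.

One type $e=\bar e$ gives symmetric coupling. Two types $e\ne\bar e$ give directed coupling with bounded row and column sums. Signs can be placed in $f$: for instance, dependence on $d^e-d^{\bar e}$ gives skew-symmetric coupling.

**Definition 2.2.** Given subsystems $f_i$, a topology and $\eta>0$, an *execution* is a family of sequences $x_i(k)\in X$ with $x_i(0)\in X_0$ such that, for all $i$ and $k$, either $x_i(k+1)\in X_0$ (a restart) or
$$
\|x_i(k+1)-f_i(x_i(k),d_i(k))\|\le\eta,\qquad d_i^e(k)=\sum_j w^e_{ij}\,x_j(t^e_{ij}(k)).
$$
The times $0\le t^e_{ij}(k)\le k$ are arbitrary and model delays. Let $\mathrm{Reach}_i$ be the set of states that subsystem $i$ visits in some execution. Subsystem $i$ *can become unsafe* if $\mathrm{Reach}_i$ meets $X_a$.

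A restart models an agent that leaves and rejoins. Delays and restarts have the following consequence.

**Lemma 2.3.** *Let $x\in\mathrm{Reach}_i$, $y^e_j\in\mathrm{Reach}_j$ and $d^e=\sum_jw^e_{ij}y^e_j$. Every point of $X$ within $\eta$ of $f_i(x,d)$ belongs to $\mathrm{Reach}_i$.*

**Proof.** Finite executions can be concatenated by restarting all subsystems between them. Concatenate executions that visit the finitely many relevant points $y^e_j$, and then one that brings $i$ to $x$. Delays deliver the points $y_j^e$ at the next step. ∎

**Definition 2.4.** A *population* is a Borel probability measure $P$ on subsystems, with the uniform norm. Its *risk* is
$$
\mathrm{Risk}_\eta(P)=\sup_{w}\ \sup_i\ \Pr(i\text{ can become unsafe}),
$$
where $w$ ranges over all topologies and the $f_j$ are independent with law $P$.

The topology is chosen before the subsystems are drawn, whereas disturbances, delays and restarts may depend on them. The event in question is Borel, since for a fixed horizon it is a closed condition on finitely many maps.

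**Definition 2.5.** A *test* is a possibly randomized procedure that inspects finitely many independent draws from $P$, their number chosen adaptively, and then accepts or rejects. For $\rho,\beta\in(0,1)$, it is *$(\eta,\rho,\beta)$-sound* if it accepts with probability at most $\beta$ whenever $\mathrm{Risk}_\eta(P)>\rho$.

Our negative results allow a test to learn each inspected map exactly. Our algorithm uses finitely many noisy samples and a Lipschitz bound for each inspected map, and assumes no common bound for the others.

**Running example.** Network (1.1) has $n=1$, one link type, $X_0=\{0\}$ and $X_a=[1/2,1]$. For small $\eta$, all states stay in $[0,\eta]$, so $\mathrm{Risk}_\eta(\delta_{\gamma_\theta})=0$ for every $\theta$. □

## 3 Storage Certificates with Neutral Supplies

Fix $h=1/m$ with an integer $m\ge2$, and let $G=\{0,h,\dots,1\}^n$. Let $[x]$ round each coordinate down to a multiple of $h$. The *cell* of $z\in G$ is $\{x\in X:[x]=z\}$. Put $G_0=[X_0]$ and $G_a=[X_a]$. We use a standard finite abstraction (Tabuada 2009).

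**Definition 3.1.** A *table* is a set $F\subset G\times G^{\mathcal E}\times G$. It *covers* $f$ if $([x],[d],[x'])\in F$ whenever $x,x'\in X$, $d\in D$ and $\|x'-f(x,d)\|\le h$.

For an $L$-Lipschitz map $f$, the table
$$
F_h(f)=\{(z',u,z):\ \|z-f(z',u)\|\le(L+8)h\} \tag{3.1}
$$
covers $f$.

The supply on a link will depend on the order in which its two ends reach new cells, but not on the times at which they do so.

**Definition 3.2.** A *history* is a chain $\alpha=(A^0\subsetneq\dots\subsetneq A^r)$ of subsets of $G$ with $A^0=G_0$. It is *unsafe* if $A^r$ meets $G_a$.

A *record* is a chain $R$ of distinct pairs $(A,A')$ of subsets of $G$, increasing under inclusion in both coordinates and starting at $(G_0,G_0)$. Its *own history* is the chain of its distinct first coordinates. For $A$ in that chain, $R[A]$ is the largest set paired with $A$. The record $R^\top$ is obtained by swapping coordinates.

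A *local run* of $F$ is a history $\alpha$ together with weights $\nu^e(R)\ge0$ on the records with own history $\alpha$, such that:

- $\sum_R\nu^e(R)\le1$ for each $e$;
- for each $q<r$ and $z\in A^{q+1}\setminus A^q$, there are $(z',u,z)\in F$ with $z'\in A^q$, and points $y^e_R\in\operatorname{conv}R[A^q]$, satisfying
$$
\Big\|u^e-\sum_R\nu^e(R)\,y^e_R\Big\|\le2h\qquad\text{for all }e. \tag{3.2}
$$

In words, each new cell is justified by cells that the subsystem and its neighbors reached earlier.

**Definition 3.3.** A *storage certificate* (StC) for $F$ consists of a function $B\ge0$ on histories and a real function $S(e,R)$ such that
$$
B(\alpha)\ge1\quad\text{for every unsafe history }\alpha, \tag{3.3a}
$$
$$
S(\bar e,R^\top)=-S(e,R)\quad\text{for all }e,R, \tag{3.3b}
$$
$$
B(\alpha)\le\langle\nu,S\rangle:=\sum_{e,R}\nu^e(R)S(e,R)\quad\text{for every local run }(\alpha,\nu). \tag{3.3c}
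$$

Condition (3.3c) is a dissipation inequality in integral form. Condition (3.3b) says that one end of a link gains what the other loses. It makes no reference to the topology.

**Proposition 3.4.** *Existence of an StC for $F$ is a finite linear feasibility problem. If there is none, then there are finitely many local runs $(\alpha_s,\nu_s)$, at least one with an unsafe history, and positive rationals $\lambda_s$ summing to one, such that $\bar\nu=\sum_s\lambda_s\nu_s$ satisfies*
$$
\bar\nu^e(R)=\bar\nu^{\bar e}(R^\top)\qquad\text{for all }e,R. \tag{3.4}
$$

**Proof.** There are finitely many histories and records. Fix $\alpha$ and the triples $(z',u,z)$ in Definition 3.2. The constraints are then linear, with rational coefficients, in $\nu$ and in the products of $\nu^e(R)$ with the barycentric coordinates of $y^e_R$. The weights of the local runs with history $\alpha$ thus form a finite union of rational polytopes, and (3.3c) need only be imposed at their vertices.

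We may take $B$ to be the indicator of the unsafe histories. If no $S$ in the subspace (3.3b) satisfies the resulting inequalities, Farkas' lemma gives a nonnegative rational combination of vertices that is orthogonal to this subspace and gives positive weight to an unsafe history. Orthogonality is (3.4). ∎

We attach some constants to an StC. Let
$$
H(\alpha)=\max\{(-S(e,R))^+:\ e\in\mathcal E,\ R\text{ has own history }\alpha\}.
$$
This is the most that a subsystem with history $\alpha$ can deliver per unit of link weight. Let $b$ be the least positive value of $B+hH$, and put
$$
K=|\mathcal E|\max|S|,\qquad \kappa=\max\{1,K/b\},\qquad C=4(16\kappa)^{4\kappa}. \tag{3.5}
$$

## 4 Data-Driven Construction of Storage Certificates

To inspect a subsystem $f_i$, we obtain a Lipschitz bound $L_i$ and samples $\hat f_i(z',u)$ at all points of $G\times G^{\mathcal E}$, each with error at most $h$. Define
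$$
\hat F_i(c)=\{(z',u,z):\ \|z-\hat f_i(z',u)\|\le(L_i+c)h\}.
$$
The table $\hat F_i(3)$ covers $f_i$. Indeed, if $\|x'-f_i(x,d)\|\le h$, then $\|[x']-\hat f_i([x],[d])\|\le h+h+L_ih+h$.

**Algorithm 1.** *Input:* $h,\rho,\beta$ and a pilot size $N_0\ge1$.

1. Inspect $N_0$ subsystems, and let $F$ be the union of their tables $\hat F_i(6)$.
2. Solve the linear program of Proposition 3.4 by a fixed rule. Reject if $F$ has no StC. Otherwise compute $C$ from (3.5).
3. Inspect $N=\lceil(C/\rho)\ln(1/\beta)\rceil$ further subsystems. Accept if $\hat F_i(3)\subset F$ for all of them, and reject otherwise.

## 5 Safety Certificates across Infinite Networks

We first show that an StC protects each individual subsystem. Given a table $F$, call a subsystem *good* if $F$ covers it, and *bad* otherwise.

**Theorem 5.1.** *Let $F$ have an StC, and let $\eta\le h$.*

*(a) In every finite network, the number of subsystems that can become unsafe is at most $K+1$ times the number of bad subsystems.*

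*(b) If a draw from $P$ is bad with probability at most $\varepsilon$, then $\mathrm{Risk}_\eta(P)\le C\varepsilon$.*

**Proof.** *Step 1: a dominating iteration.* Fix a horizon $T$ and a finite set $\mathcal V$ of subsystems. In (a), $\mathcal V$ is the whole network. In (b), it is the ball of graph radius $T$ around a given subsystem $o$. All sums over subsystems below are over $\mathcal V$.

Put $A_i(0)=G_0$. For bad $i$, put $A_i(k+1)=G$. For good $i$, obtain $A_i(k+1)$ by adding to $A_i(k)$ every $z$ for which some $(z',u,z)\in F$ has $z'\in A_i(k)$ and has each $u^e$ within $h$ of $\sum_jw^e_{ij}\operatorname{conv}A_j(k)$.

If $d^e=\sum_jw^e_{ij}y_j$, then both $d^e-[d^e]$ and $d^e-\sum_jw^e_{ij}[y_j]$ have entries in $[0,h]$. Hence $\|[d^e]-\sum_jw^e_{ij}[y_j]\|\le h$. By induction on $k$, in every execution $A_i(k)$ contains $[x_i(0)],\dots,[x_i(k)]$. In (b), this holds for all $i$ within distance $T-k$ of $o$.

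Let $\alpha_i$ list the distinct values of $A_i(k)$ for $k\le T$, and let $R_{ij}$ list those of $(A_i(k),A_j(k))$. Then $R_{ji}=R_{ij}^\top$. Define
$$
\nu_i^e(R)=\sum_{j:\,R_{ij}=R}w^e_{ij},\qquad \Phi_i=\langle\nu_i,S\rangle=\sum_{e,j}w^e_{ij}S(e,R_{ij}).
$$
At the last time $k$ at which $A_i(k)=A^q$, we have $A_j(k)=R_{ij}[A^q]$. So for good $i$, the pair $(\alpha_i,\nu_i)$ is a local run, and it satisfies (3.2) with $h$ in place of $2h$.

By (3.3b), $\sum_i\Phi_i=0$. We have $\Phi_i\ge B(\alpha_i)\ge0$ for good $i$, and $\Phi_i\ge-K$ for all $i$. Taking $T$ large proves (a).

*Step 2: strict dissipation.* Let $i$ be good, and suppose that $H(\alpha_i)>0$ is attained at $(e,R)$. Multiply $\nu_i$ by $1-h$ and add weight $h$ at $(e,R)$. This moves the sums in (3.2) by at most $h$, so it gives another local run. Hence $(1-h)\Phi_i-hH(\alpha_i)\ge B(\alpha_i)$. As $\Phi_i\ge0$,
$$
\Phi_i\ge B(\alpha_i)+hH(\alpha_i). \tag{5.1}
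$$
This also holds when $H(\alpha_i)=0$.

Let $\mathcal C$ be the set of $i\in\mathcal V$, good or bad, for which the right side of (5.1) is positive. If $o$ can become unsafe by time $T$, then $o\in\mathcal C$. Good members of $\mathcal C$ have $\Phi_i\ge b$. For $j\notin\mathcal C$,
$$
S(e,R_{ij})=-S(\bar e,R_{ji})\le H(\alpha_j)=0. \tag{5.2}
$$

Put $p_{ij}=|\mathcal E|^{-1}\sum_ew^e_{ij}$, a substochastic matrix, and write $p_i(\mathcal A)=\sum_{j\in\mathcal A}p_{ij}$. Call $\mathcal U\subset\mathcal C$ *sealed* if $p_i(\mathcal C\setminus\mathcal U)\le1/(2\kappa)$ for all $i\in\mathcal U$.

Let a sealed set have $t$ members, of which $t'$ are bad. In $\sum_{i\in\mathcal U}\Phi_i$, the links inside $\mathcal U$ cancel, and those leaving $\mathcal C$ contribute nothing positive by (5.2). Therefore
$$
bt-(b+K)t'\le\sum_{i\in\mathcal U}\Phi_i\le\frac{Kt}{2\kappa}\le\frac{bt}2,
\qquad\text{so}\qquad t'\ge\frac{t}{4\kappa}. \tag{5.3}
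$$

*Step 3: a random search for a sealed set.* A union bound over all connected sets is not available, because degrees are unbounded. We instead weight each set by the probability that a search finds it.

Fix the subsystems, and suppose $o\in\mathcal C$. Start a list with $v_1=o$ and a pointer at $v_1$. Let $\mathcal U$ be the set listed so far, and let the pointer be at $v$.

- If $p_v(\mathcal C\setminus\mathcal U)>1/(2\kappa)$, *draw* $j\in\mathcal C\setminus\mathcal U$ with probability proportional to $p_{vj}$, append it, and call $v$ its parent.
- Otherwise, *advance* the pointer.

The search stops when the pointer passes the end of the list. Since $\mathcal U$ only grows, the final set is sealed.

An outcome with $t$ members consists of a list $(v_1,\dots,v_t)$ and a word of $t-1$ draws and $t$ advances, ending with an advance. There are at most $4^{t-1}$ such words, and the word determines the position $\pi(l)<l$ of the parent of each $v_l$. The outcome has probability at most $\prod_{l=2}^t2\kappa\,p_{v_{\pi(l)}v_l}$. The probabilities of all outcomes sum to one, so (5.3) gives
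$$
\mathbf 1\{o\in\mathcal C\}\le\sum_{t\ge1}\ \sum_{\text{words}}\ \sum_{\substack{v_1=o,\,v_2,\dots,v_t\\ \text{distinct}}}\Big(\prod_{l=2}^t2\kappa\,p_{v_{\pi(l)}v_l}\Big)\,\mathbf 1\Big\{\text{at least }\tfrac t{4\kappa}\text{ of the }v_l\text{ are bad}\Big\}.
$$

Now let the subsystems be random. On the right side, only the last indicator depends on them, and its expectation is at most $2^t\varepsilon^{\lceil t/4\kappa\rceil}$. Summing out $v_t,\dots,v_2$ in turn and using $\sum_jp_{ij}\le1$, we obtain
$$
\Pr(o\in\mathcal C)\le\sum_{t\ge1}(16\kappa)^t\varepsilon^{\lceil t/4\kappa\rceil}\le2\sum_{l\ge1}\big((16\kappa)^{4\kappa}\varepsilon\big)^l .
$$
This is at most $C\varepsilon$ when $(16\kappa)^{4\kappa}\varepsilon\le1/2$. Otherwise $C\varepsilon>1$. The bound does not depend on $T$, $o$ or the topology, which proves (b). ∎

For the converse, we must assemble the local runs of Proposition 3.4 into one network. Their records prescribe orders of events, and these orders must agree with a single clock. We use the following result of Jakobsen (2015), as stated in Jakobsen, Sørensen & Conitzer (2016, Theorem 10 of the arXiv version).

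**Lemma 5.2.** *For every positive integer $\ell$ and every $\zeta>0$, there is a finitely supported random sequence of integers $1\le\tau(1)<\dots<\tau(\ell)$ such that, for any $I,I'\subset\{1,\dots,\ell\}$ of equal size, the laws of the sets $\tau(I)$ and $\tau(I')$ are within $\zeta$ in total variation.*

Applying the lemma with $\zeta/2$ and perturbing, we may assume that all probabilities are rational.

**Theorem 5.3.** *Let $f$ be $L$-Lipschitz. Suppose that $G_0\cap G_a=\emptyset$ and that $F_h(f)$ has no StC. Let $\eta\ge(7L+9)h$. Then there are a subsystem $\varphi$, finite sets $\emptyset\ne V_a\subset V$, and a shift-invariant topology on $\mathbb Z\times V$ with the following properties. We call $\{l\}\times V$ block $l$.*

*(a) Suppose that every subsystem is $f$ or $\varphi$, and that block $l$ consists of copies of $\varphi$. Then every member of $\{l'\}\times V_a$ with $l'\ge l$ can become unsafe. This remains true if only the blocks $l,\dots,l''$ are kept, where $l''\ge l'$.*

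*(b) For every $\varepsilon\in(0,1)$, under $P=(1-\varepsilon)\delta_f+\varepsilon\delta_\varphi$, almost surely every member of $\mathbb Z\times V_a$ can become unsafe.*

**Proof.** Choose a finite sequence of distinct points that starts in $X_0$ and contains $G$ and a point of $X_a$. Let $\varphi$ be a Lipschitz map, independent of $d$, that sends each of these points to the next. Say that $i$ *reaches* $z\in G$ if $\mathrm{Reach}_i$ meets the cell of $z$. A copy of $\varphi$ reaches all of $G$ and can become unsafe.

Take $(\alpha_s,\nu_s)$, $\lambda_s$ and $\bar\nu$ from Proposition 3.4.

*Step 1: timing the records.* Put $M=|G|$. Let $R$ have own history $(A^0,\dots,A^r)$. At most $M$ pairs of $R$ have first coordinate $A^q$. Give them, in order, the slots $qM,qM+1,\dots$. Let $I(R)\subset\{1,\dots,M^2\}$ be the set of nonzero slots used. Then $|I(R)|=|R|-1=|I(R^\top)|$.

For a set $J$ of $|R|-1$ positive integers, let $R^J(k)$ be the sequence that starts at $(G_0,G_0)$ and moves to the next pair of $R$ at each time in $J$.

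Take $\tau$ from Lemma 5.2 with $\ell=M^2$ and $\zeta=h$. Choose a finite set $V_0$ of nodes, each carrying a pair $(s,\tau)$, in proportions $\lambda_s\Pr(\tau)$. Write $\alpha_i,\nu_i,\tau_i$ for the data of node $i$. Let $\xi_i(k)$ start at $G_0$ and move through $\alpha_i$ at the times $\tau_i(M),\tau_i(2M),\dots$.

Let $R$ have own history $\alpha_i$, and let $J=\tau_i(I(R))$. Then the first coordinate of $R^J(k)$ is $\xi_i(k)$. Moreover,
$$
R^J(k)=(A^q,R[A^q])\quad\text{if }\xi_i(k)=A^q\ne\xi_i(k+1). \tag{5.4}
$$

*Step 2: links within a block.* For a label $\omega=(e,R,J)$, put
$$
\bar\omega=(\bar e,R^\top,J),\qquad a_i(\omega)=\nu_i^e(R)\,\mathbf 1\{\tau_i(I(R))=J\},\qquad a(\omega)=\sum_{i\in V_0}a_i(\omega).
$$
For each label $\omega=(e,R,J)$, add
$$
\frac{a_i(\omega)\,a_j(\bar\omega)}{\max\{a(\omega),a(\bar\omega)\}}
$$
to $w^e_{ij}$. Here and below, terms with zero denominator are omitted. These weights satisfy $w^e_{ij}=w^{\bar e}_{ji}$. Whenever the term above is positive,
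$$
R^J(k)=(\xi_i(k),\xi_j(k))\quad\text{for all }k. \tag{5.5}
$$

Node $i$ uses at most $a_i(\omega)$ for the label $\omega$. Let $\Delta_i^e(R)$ be the part of $\nu_i^e(R)$ that remains unused, and put $\Lambda^e(R)=|V_0|\bar\nu^e(R)$. Then $a(\omega)=\Lambda^e(R)\Pr(\tau(I(R))=J)$. By (3.4) and Lemma 5.2,
$$
\sum_i\Delta_i^e(R)=\sum_J\big(a(\omega)-a(\bar\omega)\big)^+\le h\,\Lambda^e(R). \tag{5.6}
$$

*Step 3: links between blocks.* Take one copy of $V_0$ for each $l\in\mathbb Z$. For $i$ in block $l$ and $j$ in block $l-1$, set
$$
w^e_{ij}=w^{\bar e}_{ji}=\sum_R\Delta_i^e(R)\,\frac{\nu_j^{\bar e}(R^\top)}{\Lambda^e(R)} .
$$
By (3.4), $\sum_j\nu_j^{\bar e}(R^\top)=\Lambda^e(R)$. So $i$ now has total weight exactly $\nu_i^e(R)$ assigned to $(e,R)$. If the term for $R$ is positive, the last set of $\alpha_j$ contains every second coordinate of $R$.

By (5.6), the links of $j$ to block $l$ have total weight at most $h$ in each type. Multiplying all weights by $1-h$ therefore makes all row sums at most one.

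Finally, replace each node by $c=\lceil M/h\rceil$ copies with the same data. Replace each weight $w^e_{ij}$ by weights $w^e_{ij}/c$ between all copies of $i$ and all copies of $j$. This defines $V$ and the topology. Let $V_a$ consist of the nodes with an unsafe history.

*Step 4: propagation.* Suppose that every node of block $l-1$ reaches the last set of its history. We show by induction on $k$ that every node $i$ of block $l$ reaches all of $\xi_i(k)$. This is clear for $k=0$ and for copies of $\varphi$.

Let $f_i=f$, let $\xi_i(k)=A^q$, and let $z\in\xi_i(k+1)\setminus A^q$. Take $z',u$ and $y^e_R$ as in (3.2). Every neighbor assigned to $(e,R)$ reaches all of $R[A^q]$. In block $l$, this follows from (5.4), (5.5) and the induction hypothesis. In block $l-1$, it follows from Step 3.

Consider the $c$ copies of one neighbor, and a convex combination of grid points that they all reach. Round its coefficients to multiples of $1/c$, at a cost of at most $M/c\le h$. Replace the grid points by reachable states in their cells, at a further cost of at most $h$. The copies can thus deliver states whose average is within $2h$ of that combination.

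The links to block $l+1$ and the factor $1-h$ each change the input by at most $h$. Hence reachable states of the neighbors produce an input $d$ with $\|d^e-\sum_R\nu_i^e(R)y_R^e\|\le4h$ for all $e$. By (3.2), $\|d-u\|\le6h$.

Choose $x\in\mathrm{Reach}_i$ in the cell of $z'$. By (3.1), every point $x'$ in the cell of $z$ satisfies
$$
\|x'-f(x,d)\|\le h+(L+8)h+6Lh\le\eta .
$$
By Lemma 2.3, the whole cell of $z$ lies in $\mathrm{Reach}_i$. This completes the induction.

An unsafe history adds a point of $G_a$ at some step, because $G_0\cap G_a=\emptyset$. The cell of that point meets $X_a$. Induction over the blocks now gives (a). The argument also applies when block $l+1$ is absent.

For (b), distinct blocks independently consist of copies of $\varphi$ with probability $\varepsilon^{|V|}>0$. Almost surely this happens for infinitely many negative $l$, and (a) applies. ∎

We can now state the main result. Let $\mathcal P_\varepsilon(f)$ be the set of populations with $P(\{f\})\ge1-\varepsilon$.

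**Theorem 5.4.** *For every Lipschitz subsystem $f$, the following are equivalent.*

1. *$F_h(f)$ has an StC for some $h$.*
2. *There are $\eta>0$ and $C'$ such that $\mathrm{Risk}_\eta(P)\le C'\varepsilon$ for all $\varepsilon>0$ and all $P\in\mathcal P_\varepsilon(f)$.*
3. *There are $\eta,\varepsilon>0$ such that $\mathrm{Risk}_\eta(P)<1$ for all $P\in\mathcal P_\varepsilon(f)$.*
4. *There are $\eta>0$ and $C'$ such that, in every finite network, at most $C'$ subsystems can become unsafe per subsystem different from $f$.*
5. *For some $\eta>0$ and $\rho,\beta\in(0,1)$, an $(\eta,\rho,\beta)$-sound test accepts $\delta_f$ with probability greater than $\beta$.*

*When these hold, $F_h(f)$ has an StC for all sufficiently small $h$.*

**Proof.** Theorem 5.1 gives 1 ⇒ 2 and 1 ⇒ 4, and 2 ⇒ 3 is immediate.

Suppose that 3 or 4 holds for some $\eta$. For all small $h$, we have $G_0\cap G_a=\emptyset$ and $(7L+9)h\le\eta$. If $F_h(f)$ had no StC, Theorem 5.3(b) would contradict 3, and Theorem 5.3(a) would contradict 4. This proves 3 ⇒ 1, 4 ⇒ 1 and the last assertion.

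The implication 1 ⇒ 5 is contained in Theorem 5.5 below, whose proof uses only Theorem 5.1.

For 5 ⇒ 3, we use the contamination argument of Bahadur & Savage (1956). Choose $N$ such that, under $\delta_f$, the test accepts within $N$ inspections with probability $p>\beta$. Choose $\varepsilon>0$ with $(1-\varepsilon)^Np>\beta$. The test then accepts every $P\in\mathcal P_\varepsilon(f)$ with probability greater than $\beta$. Soundness forces $\mathrm{Risk}_\eta(P)\le\rho<1$. ∎

**Theorem 5.5.** *(a) Algorithm 1 is $(h,\rho,\beta)$-sound.*

*(b) Let $f$ be $L$-Lipschitz and let $F_h(f)$ have an StC. Let $P$ be supported on $L$-Lipschitz maps within $h/2$ of $f$, and let inspections report the bound $L$. Then Algorithm 1 accepts surely. It inspects at most $N_0+\lceil(C_*/\rho)\ln(1/\beta)\rceil$ subsystems, where $C_*$ does not depend on $\rho$ or $\beta$.*

*(c) For $\rho\le1/4$, every $(\eta,\rho,\beta)$-sound test that surely accepts $\delta_f$ within $N$ inspections has $N\ge\ln(1/\beta)/(4\rho)$.*

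**Proof.** (a) Condition on the pilot stage, which fixes $F$ and $C$. If $\mathrm{Risk}_h(P)>\rho$, Theorem 5.1(b) shows that a draw is bad with probability greater than $\rho/C$. A bad subsystem fails step 3. So the algorithm accepts with probability at most $(1-\rho/C)^N\le\beta$.

(b) All samples are within $3h/2$ of the values of $f$. Hence $F\subset F_h(f)$, and an StC for $F_h(f)$ is one for $F$. Samples of two subsystems differ by at most $3h$, so $\hat F_i(3)\subset F$ for every $i$. Let $C_*$ be the largest constant returned in step 2 over the finitely many subsets of $F_h(f)$.

(c) Let $\varphi$ be a constant map with value in $X_a$. The population $(1-2\rho)\delta_f+2\rho\,\delta_\varphi$ has risk at least $2\rho$, and it is accepted with probability at least $(1-2\rho)^N$. Thus $\beta\ge(1-2\rho)^N\ge e^{-4\rho N}$. ∎

Delays and restarts enter the converse through Lemma 2.3. For monotone subsystems they are unnecessary.

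**Corollary 5.6.** *Let $f$ be nondecreasing in $(x,d)$, let $X_0=\{0\}$, and let $X_a$ be upward closed. Then Theorems 5.3–5.5 remain true when delays and restarts are forbidden, with $\varphi\equiv(1,\dots,1)$.*

**Proof.** Removing executions preserves all upper bounds, and the proof of Theorem 5.5(c) uses neither delays nor restarts.

In Theorem 5.3, replace $\varphi$ by the constant map $(1,\dots,1)$. Consider the undelayed execution $\bar x$ in which every coordinate receives the largest admissible disturbance. It is nondecreasing in time. By induction, $\bar x_i(k)$ dominates all states visited by $i$ up to time $k$ in any execution of the original network. So every subsystem that could become unsafe does so along $\bar x$. The proof of Theorem 5.4 then applies unchanged. ∎

## 6 Case Studies

We solve two families in closed form. In both, $n=1$, $X_0=\{0\}$, $X_a=[x_a,1]$, and $f(x,d)=\gamma(d^e)$ for a nondecreasing $L$-Lipschitz gain $\gamma:[0,1]\to[0,1]$. Corollary 5.6 applies. Call $f$ *certifiable* if it satisfies the conditions of Theorem 5.4.

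Put $\hat\gamma=\gamma+(3L+8)h$. In a local run of $F_h(f)$, (3.1) and (3.2) show that every $z\in A^{q+1}\setminus A^q$ satisfies
$$
z\le\hat\gamma(d_q),\qquad d_q=\sum_R\nu^e(R)\max R[A^q]. \tag{6.1}
$$

### 6.1 Symmetric Networks

Let $\mathcal E=\{e\}$, as in models of heat exchange between rooms. Define
$$
\Pi(s)=\int_0^s(v-\gamma(v))\,dv .
$$

**Proposition 6.1.** *The subsystem $f$ is certifiable if and only if the largest minimizer $s^*$ of $\Pi$ on $[0,1]$ satisfies $s^*<x_a$.*

**Proof.** *Sufficiency.* Define $\hat\Pi$ with $\hat\gamma$ in place of $\gamma$, and let $a$ be its largest minimizer on $[0,1]$. For small $h$, we have $a<[x_a]$. Since $\hat\gamma(0)>0$, the point $a$ is interior, so $\hat\gamma(a)=a$.

For a record $(A_t,A'_t)_{t=0}^T$, put $x_t=(\max A_t-a)^+$ and $y_t=(\max A'_t-a)^+$. Define
$$
S(e,R)=\sum_{t<T}(y_tx_{t+1}-x_ty_{t+1})+\tfrac12(y_T^2-x_T^2).
$$
This satisfies (3.3b). Since
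$$
x_Ty_T\ge\sum_{t<T}\big(y_t(x_{t+1}-x_t)+x_t(y_{t+1}-y_t)\big),
$$
we obtain
$$
S(e,R)\ge2\sum_{t<T}y_t(x_{t+1}-x_t)-x_T^2 .
$$

Consider a local run whose last set has maximum $s$. If $s\le a$, then $\langle\nu,S\rangle\ge0$. Otherwise, for $v\in(a,s]$ let $d(v)=d_q$, where $\max A^q<v\le\max A^{q+1}$. Averaging the last inequality over $\nu$ gives
$$
\langle\nu,S\rangle\ge2\int_a^s(d(v)-a)^+dv-(s-a)^2 .
$$
By (6.1), $\hat\gamma(v')<v$ implies $v'<d(v)$. So $(d(v)-a)^+$ is at least the measure of $\{v'\in[a,s]:\hat\gamma(v')<v\}$. By Fubini's theorem and $\hat\gamma\ge a$ on $[a,s]$,
$$
\langle\nu,S\rangle\ge2\int_a^s(s-\hat\gamma(v'))\,dv'-(s-a)^2=2\big(\hat\Pi(s)-\hat\Pi(a)\big)>0 .
$$
Take $B=2(\hat\Pi(\max\{s,a\})-\hat\Pi(a))$. Rescaling $B$ and $S$ gives an StC.

*Necessity.* This is a threshold saturation argument in the manner of Yedla et al. (2014) and Kudekar et al. (2015). Let $s=s^*\ge x_a$. Minimality gives $\gamma(s)=s$. Fix $\eta>0$ and put $\gamma_\eta=\min\{\gamma+\eta,s\}$, which is within $\eta$ of $\gamma$ on $[0,s]$.

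On $\mathbb Z$, let $w_{ij}=1/(2\ell+1)$ for $|i-j|\le\ell$. Hold the subsystems $i\le0$ at $s$, and let the others start at $0$ and update by $\gamma_\eta$. The states increase to a profile $y_i$ that is nonincreasing in $i$. Its limit $y_\infty$ is a fixed point of $\gamma_\eta$.

Put $d=wy$ and $\mu_i=y_i-y_{i+1}$. Then $d_i-d_{i+1}=(w\mu)_i\le1/(2\ell+1)$. Also $\frac12(y_i+y_{i+1})=y_\infty+\frac12\mu_i+\sum_{j>i}\mu_j$. As the kernel is even, symmetrizing the resulting double sum gives
$$
\sum_i(d_i-d_{i+1})\frac{y_i+y_{i+1}}2=y_\infty(s-y_\infty)+\frac{(s-y_\infty)^2}2=\int_{y_\infty}^sv\,dv .
$$
Since $y_i\ge\gamma_\eta(d_i)$ for all $i$, the left side is at least $\int_{y_\infty}^s\gamma_\eta-L/(2\ell+1)$. Since $\Pi(s)\le\Pi(y_\infty)$, the right side is at most $\int_{y_\infty}^s\gamma$. Hence
$$
\int_{y_\infty}^s(\gamma_\eta-\gamma)\le\frac L{2\ell+1}.
$$

If $y_\infty<s$, then $\gamma(y_\infty)=y_\infty-\eta<s-\eta$. So $\gamma_\eta-\gamma\ge\eta/2$ on a subinterval of $[y_\infty,s]$ of length $\eta/(2L)$. This is impossible for $2\ell+1>4L^2/\eta^2$.

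For such $\ell$, therefore, $y\equiv s$. Each input eventually exceeds $s-\eta/L$, so each subsystem attains $s\ge x_a$ in finite time. Only $\ell$ of the held subsystems have any influence. Finite truncations thus violate condition 4 of Theorem 5.4 for every $\eta>0$. ∎

### 6.2 Directed Networks

Let $\mathcal E=\{e,\bar e\}$ with $e\ne\bar e$, as in a string of vehicles that react only to those ahead.

**Proposition 6.2.** *The subsystem $f$ is certifiable if and only if the largest fixed point $s^\sharp$ of $\gamma$ satisfies $s^\sharp<x_a$.*

**Proof.** If $s^\sharp\ge x_a$, take a chain headed by one subsystem stuck at $1$. Its $i$th follower reaches $\gamma^i(1)\ge s^\sharp$, so condition 4 fails.

If $s^\sharp<x_a$, let $a$ be the largest point of $[0,1]$ with $\hat\gamma(a)\ge a$. For small $h$, we have $a<[x_a]$ and $\hat\gamma(a)=a$. For a record ending at $(A,A')$, put
$$
S(e,R)=(\max A'-a)^+,\qquad S(\bar e,R)=-(\max A-a)^+ .
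$$
This satisfies (3.3b).

Consider a local run whose last set has maximum $s$. If $s\le a$, its supply is nonnegative. If $s>a$, then (6.1) gives $s\le\hat\gamma(d_q)$ for some $q$, and hence $d_q>a$. The supply is then at least
$$
d_q-s\ge\min\{v-\hat\gamma(v):v\in[0,1],\ \hat\gamma(v)\ge s\}>0 .
$$
There are finitely many values of $s$, so rescaling gives an StC with $B$ the indicator of the unsafe histories. ∎

**Running example (cont.).** The local minimizers of $\Pi$ are $0$ and $1$, with $\Pi(0)=0$ and $\Pi(1)=\theta-1/2$. Under symmetric coupling, (1.1) is therefore certifiable exactly when $\theta>1/2$. Under directed coupling it is never certifiable, because $\gamma_\theta(1)=1$. In both cases the exactly homogeneous network has risk zero for small $\eta$. □

## 7 Conclusion

For Lipschitz subsystems coupled through unknown weighted sums, with a disturbance margin, delays and restarts, finitely many inspections can certify an infinite network exactly when the nominal subsystem has a storage certificate with a neutral supply. The certificate limits the risk of every subsystem to a constant multiple of the outlier frequency. Without it, arbitrarily rare outliers make the worst-case risk equal to one.

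The test is sound for all populations, but its completeness is proved only near a single nominal map, and the subsystems must be independent of the topology. The number of samples per inspected subsystem remains exponential in its dimension. The general linear program and the constant $C$ are very large, so practical use will need structured supplies such as those of Section 6. Nonmonotone networks without delays or restarts are covered by the sufficiency results, but not by the converse.

## References

Alavi, A., Zamani, M. & Jafarpour, S. (2026), 'Data-driven compositional safety verification of interconnected monotone systems', arXiv:2609.19396.

Aminzadeh, A., Swikir, A., Haddadin, S. & Lavaei, A. (2024), 'Compositional safety verification of infinite networks: A data-driven approach', *European Control Conference*.

Arcak, M., Meissen, C. & Packard, A. (2016), *Networks of Dissipative Systems*, Springer.

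Bahadur, R. R. & Savage, L. J. (1956), 'The nonexistence of certain statistical procedures in nonparametric problems', *Annals of Mathematical Statistics* 27.

Dashkovskiy, S. & Pavlichkov, S. (2020), 'Stability conditions for infinite networks of nonlinear systems and their application for stabilization', *Automatica* 112.

Jakobsen, S. K. (2015), 'A numbers-on-foreheads game', *Mathematical Foundations of Computer Science*.

Jakobsen, S. K., Sørensen, T. B. & Conitzer, V. (2016), 'Timeability of extensive-form games', *Innovations in Theoretical Computer Science*; arXiv:1502.03430.

Jokić, A. & Nakić, I. (2019), 'On structured Lyapunov functions and dissipativity in interconnected LTI systems', arXiv:1905.05854.

Kawan, C., Mironchenko, A., Swikir, A., Noroozi, N. & Zamani, M. (2021), 'A Lyapunov-based small-gain theorem for infinite networks', *IEEE Transactions on Automatic Control* 66.

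Kudekar, S., Richardson, T. & Urbanke, R. (2015), 'Wave-like solutions of general 1-D spatially coupled systems', *IEEE Transactions on Information Theory* 61.

Morris, S. (2000), 'Contagion', *Review of Economic Studies* 67.

Oyama, D. & Takahashi, S. (2015), 'Contagion and uninvadability in local interaction games: The bilingual game and general supermodular games', *Journal of Economic Theory* 157.

Oyama, D. & Takahashi, S. (2020), 'Generalized belief operator and robustness in binary-action supermodular games', *Econometrica* 88.

Tabuada, P. (2009), *Verification and Control of Hybrid Systems: A Symbolic Approach*, Springer.

Toom, A. L. (1980), 'Stable and attractive trajectories in multicomponent systems', in *Multicomponent Random Systems*, Dekker.

van Enter, A. C. D. (1987), 'Proof of Straley's argument for bootstrap percolation', *Journal of Statistical Physics* 48.

Willems, J. C. (1972), 'Dissipative dynamical systems, Part I: General theory', *Archive for Rational Mechanics and Analysis* 45.

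Yedla, A., Jian, Y.-Y., Nguyen, P. S. & Pfister, H. D. (2014), 'A simple proof of Maxwell saturation for coupled scalar recursions', *IEEE Transactions on Information Theory* 60.

Zaker, M., Mironchenko, A., Nejati, A. & Lavaei, A. (2026), 'Data-driven global stabilization of unknown infinite networks', arXiv:2604.11024.

Zaker, M., Nejati, A. & Lavaei, A. (2025), 'Data-driven safety certificates of infinite networks with unknown models and interconnection topologies', arXiv:2507.10979.
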